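# No Dimension Reduction for Covariance Matrices in Fisher–Rao Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Johnson–Lindenstrauss lemma holds in Euclidean and in hyperbolic geometry. We prove that it fails, at *every* constant distortion, for centered normal distributions under the Fisher–Rao distance, that is, for positive definite matrices under the affine-invariant distance. For every $C\ge1$ we construct $N$ covariance matrices, of order $N^{O(\log\log N)}$ and polynomial condition number, with the following property. Any embedding with distortion $C$ into the $d$-variate normal distributions, or into any $d$-dimensional normed space, has $d\ge cN^{c/C^2}$, where $c>0$ is universal. The obstruction is a storage bound whose exponent has the optimal order. For fixed $C\ge16$ and large $N$, recording within a factor $C$ the distances between $N$ covariance matrices of spread at most $N$ takes $N^{1+\Theta(1/C^2)}$ bits in the worst case. The upper bound uses covering balls and holds in every Hadamard manifold.

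## 1 Introduction and prior work

Given $N$ points in a high-dimensional geometry, dimension reduction asks for $N$ points of a low-dimensional geometry with nearly the same distances. In Euclidean space, dimension $O(\epsilon^{-2}\log N)$ suffices for distortion $1+\epsilon$ [12]. Benjamini and Makarychev [2] proved the same for hyperbolic space; see also [5].

Nielsen and Hadjeres [17] approximated hyperbolic enclosing balls in a number of iterations that does not depend on the dimension. They proposed to use this for clustering three families of normal distributions under the Fisher–Rao distance: spherical, diagonal, and fixed-mean. The last family is the cone of covariance matrices. Its curvature is not constant, but it is a Hadamard manifold (complete, simply connected and nonpositively curved), and geodesic enclosing-ball algorithms still apply to it [1, 7]. Each iteration, however, manipulates full matrices. Methods that replace covariance matrices by smaller ones are in common use [10], and one would like a guarantee of Johnson–Lindenstrauss type for them.

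We show that no such guarantee exists, even for nonlinear maps chosen with full knowledge of the data.

- **Dimension (Theorem 1).** For some sets of $N$ covariance matrices of order $N^{O(\log\log N)}$, distortion $C$ requires dimension at least $cN^{c/C^2}$. The target may be the whole family of $d$-variate normal distributions, or a normed space depending on the data.
- **Storage (Theorem 2).** For fixed $C\ge16$, large $N$ and spread at most $N$, the distances between $N$ covariance matrices take $N^{1+\Theta(1/C^2)}$ bits to store within a factor $C$. The corresponding size is $O(N\log N)$ for Euclidean sets [11] and $N^{1+\Theta(1/C)}$ for arbitrary metrics [14, 19].

To our knowledge, no superpolylogarithmic lower bound on the dimension was known for covariance matrices. The closest results concern other spaces. Brinkman and Charikar [4] proved the bound $N^{\Omega(1/C^2)}$ for embedding subsets of $\ell_1$ into $\ell_1^d$. Naor, Pisier and Schechtman [16] extended it to subspaces of the nuclear norm. Matoušek [14] proved the bound $N^{\Omega(1/C)}$ for embedding arbitrary metrics into normed spaces.

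These examples are not available here. The first two results use diamond-type graphs, which the quadrilateral inequality excludes from Hadamard manifolds. The third uses a family of graphs of large girth that carries more information than Theorem 2 allows.

We keep Matoušek's scheme of splitting vertices and counting sign patterns. We replace large girth by a weaker condition: cycles must have large *diameter* in a Hamming cube. The main step realizes all splittings of such a graph by covariance matrices. It uses matchings given by translations of a grid, an idea from the Ruzsa–Szemerédi graphs of Fischer et al. [6].

Section 2 gives two closed-form distance formulas. Section 3 constructs the point sets and proves the dimension bound. Section 4 proves the storage bounds, and Section 5 discusses the subfamilies of normal distributions.

## 2 Closed-form distances between block triangular models

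Let $\mathcal N_d$ be the family of nondegenerate normal distributions $\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$. The Fisher–Rao distance $\rho$ is the Riemannian distance of the metric

$$ds^2=d\mu^\top\Sigma^{-1}d\mu+\tfrac12\operatorname{tr}\big((\Sigma^{-1}d\Sigma)^2\big),\tag{1}$$

which is invariant under invertible affine maps of $\mathbb R^d$ [18]. Freezing the mean does not lengthen curves. So the distance between two distributions with the same mean is the distance in the cone $\mathcal P_d$ of positive definite matrices:

$$\rho(\Sigma,\Sigma')^2=\tfrac12\sum_{i=1}^d\ln^2\lambda_i(\Sigma^{-1}\Sigma').\tag{2}$$

**Definition 1.** *A map $f$ from a finite metric space $(P,\rho)$ to a metric space $(Y,\rho_Y)$ is a $C$-embedding if, for some $\gamma>0$,*

$$\gamma\rho(p,q)\le\rho_Y(f(p),f(q))\le C\gamma\rho(p,q)\qquad\forall p,q\in P.$$

*The spread of $P$ is the ratio of its largest distance to its smallest nonzero distance.*

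For a real $m\times m$ matrix $B$ and a positive diagonal $m\times m$ matrix $D$, set

$$g(B,D)=\begin{pmatrix}I&B\\0&I\end{pmatrix}\begin{pmatrix}D&0\\0&D\end{pmatrix},\qquad\Sigma(B,D)=g(B,D)\,g(B,D)^\top\in\mathcal P_{2m}.$$

**Lemma 1.** *Let $s_1,\dots,s_m$ be the singular values of $D^{-1}(B'-B)D$. Then*

$$\rho\big(\Sigma(B,D),\Sigma(B,D')\big)^2=4\sum_i\ln^2(D'_{ii}/D_{ii}),\tag{3}$$

$$\rho\big(\Sigma(B,D),\Sigma(B',D)\big)^2=4\sum_i\operatorname{arsinh}^2(s_i/2).\tag{4}$$

*Proof.* By (2), $\rho(gg^\top,g'g'^\top)^2$ is twice the sum of the squared logarithms of the singular values of $g^{-1}g'$. In the first case, $g^{-1}g'$ consists of two diagonal blocks $D^{-1}D'$, which gives (3). In the second case,

$$g^{-1}g'=\begin{pmatrix}I&D^{-1}(B'-B)D\\0&I\end{pmatrix}.$$

By the singular value decomposition, this matrix is orthogonally conjugate to the direct sum of the blocks $\begin{pmatrix}1&s_i\\0&1\end{pmatrix}$. Such a block has determinant $1$ and squared Frobenius norm $2+s_i^2$. Its singular values are therefore $e^{\pm\operatorname{arsinh}(s_i/2)}$. ∎

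Thus the cost of changing $B$ depends on $D$. We will arrange that each of many changes of $B$ is expensive near one vertex of a cube and almost free far from it.

## 3 Lower bounds on the dimension

In the following, $Q=\{-1,1\}^k$, $n=2^k$, and $\delta$ is the Hamming distance on $Q$. For $u,w\in Q$ we have $\langle u,w\rangle=k-2\delta(u,w)$ and $\|u-w\|^2=4\delta(u,w)$.

### 3.1 A graph with short edges and wide cycles

Let $U$ and $W$ be two disjoint copies of $Q$. Distances and scalar products between vertices refer to their positions in $Q$. For a bipartite graph $G$ on $U\sqcup W$ and $u\in U$, let $G_u$ be the subgraph induced by the vertices $z$, on either side, with $\delta(u,z)\le k/4$.

**Lemma 2.** *For $0<\eta\le1/64$, there is a bipartite graph $G=(U,W,E)$ such that*

1. *$|E|\ge\frac14ne^{\eta k/8}$;*
2. *$\delta(u,w)\le4\eta k$ for every edge $uw$;*
3. *no $u\in U$ lies on a cycle of $G_u$.*

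*Proof.* Let $K(z,z')=\eta^{\delta(z,z')}(1-\eta)^{k-\delta(z,z')}$. This is the transition matrix of the walk that flips each coordinate independently with probability $\eta$.

We first prove an elementary case of the small-set expansion of this walk (cf. [13]). Fix $u$ and put $\psi(z)=2^{-\delta(u,z)}$. If $j=\delta(u,z)\le k/4$, then

$$\sum_{z'}K(z,z')\psi(z')=\psi(z)(1-\eta/2)^{k-j}(1+\eta)^j\le\psi(z)e^{\eta(3j-k)/2}\le\psi(z)e^{-\eta k/8}.$$

Iterate this inequality and use $\psi(u)=1$. The probability that the walk from $u$ stays within distance $k/4$ of $u$ for $\ell$ steps, and ends at $u$, is then at most $e^{-\ell\eta k/8}$.

Let $A=\frac12e^{\eta k/8}$. Select each pair $uw$ with $\delta(u,w)\le4\eta k$ independently with probability $AK(u,w)$. This number is at most $1$, because $K\le(1-\eta)^k\le e^{-\eta k}$. By Markov's inequality applied to the number of flips, the expected number of edges is at least $\frac34nA$.

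A cycle starting at $u$ alternates between the two sides, so it is determined by its sequence of positions. Its edges are distinct. The expected number of cycles of length $\ell$ through $u$ in $G_u$ is therefore at most $A^\ell e^{-\ell\eta k/8}=2^{-\ell}$. The sum over $u\in U$ and $\ell\ge4$ is at most $n/8$.

Delete one edge from each of these cycles. Since $A\ge\frac12$, the expected number of remaining edges is at least $\frac34nA-\frac n8\ge\frac12nA$. ∎

### 3.2 Translation matrices

Call a matrix *monomial* if each row and each column has at most one nonzero entry. The nonzero singular values of such a matrix are the absolute values of its nonzero entries.

**Lemma 3.** *For $k\ge14$, there is a multiset $\Omega$ of $m\le(4k)^{3k/2}$ points of $\mathbb Z^k$ such that*

$$\sum_{x\in\Omega}\langle x,a\rangle^2\le4km\|a\|^2\qquad\forall a\in\mathbb R^k.\tag{5}$$

*Moreover, for every $u\in Q$ there is a monomial $0/1$ matrix $T_u$, indexed by $\Omega\times\Omega$, with at least $m/8$ ones, all at positions $(x,y)$ with $y=x+u$.*

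*Proof.* Let $L=\lceil\sqrt{3k}\rceil\le2\sqrt k$ and $\varphi(j)=\max(L-|j|,0)$ for $j\in\mathbb Z$. Put

$$Z=\sum_j\varphi(j)^2=\frac{2L^3+L}{3}\le L^3.$$

Give $x\in\mathbb Z^k$ the multiplicity $\nu(x)=\prod_i\varphi(x_i)^2$, so that $m=Z^k$. The coordinates of a uniform element of $\Omega$ are independent, symmetric and bounded by $L$. This proves (5).

The function $\varphi$ has $2L$ nonzero increments, each equal to $\pm1$. Hence $\sum_j\varphi(j)\varphi(j\pm1)=Z-L$. Since $L/Z\le3/(2L^2)\le1/(2k)$,

$$\sum_{x\in\mathbb Z^k}\sqrt{\nu(x)\nu(x+u)}=(Z-L)^k\ge m/2.$$

The Cauchy–Schwarz inequality gives

$$\frac{m^2}{4}\le\sum_x\min\{\nu(x),\nu(x+u)\}\cdot\sum_x\max\{\nu(x),\nu(x+u)\}.$$

The second sum is at most $2m$, so the first is at least $m/8$. Define $T_u$ by matching, for every $x$, as many copies of $x$ as possible with copies of $x+u$. ∎

For $x\in\Omega$ and $z\in Q$, let $h(x,z)$ be the point of $[-9k,9k]$ nearest to $\langle x,z\rangle$. Set

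$$D_z=\operatorname{diag}\big(2^{8h(x,z)}\big)_{x\in\Omega}.$$

**Lemma 4.** *Let $u,z\in Q$.*

1. *If $\langle u,z\rangle\le5k/8$, then $D_z^{-1}T_uD_z$ has operator norm at most $n^5$.*
2. *The matrix $D_u^{-1}T_uD_u$ has at least $m/16$ singular values equal to $n^8$.*

*Proof.* The matrix $D_z^{-1}T_uD_z$ is monomial, with nonzero entries $2^{8(h(x+u,z)-h(x,z))}$. Truncation is nondecreasing and $1$-Lipschitz, so

$$h(x+u,z)-h(x,z)\le\max\{0,\langle u,z\rangle\}.$$

This proves the first claim.

By (5), at most $m/16$ elements of $\Omega$ satisfy $|\langle x,u\rangle|>8k$. So at least $m/16$ nonzero rows $x$ of $T_u$ have $|\langle x,u\rangle|\le8k$. For these rows and $z=u$, no truncation occurs, and the entry is $2^{8k}=n^8$. ∎

### 3.3 Writing one bit on every edge

We now split each $u\in U$ into two distant points. Every neighbor of $u$ may choose which of the two it is close to.

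**Proposition 1.** *Let $R\ge1$, $N\ge3$, $k=\lfloor\log_2(N/3)\rfloor$ and $\eta=(130R)^{-2}$. Assume $\eta k\ge12$, and let $G=(U,W,E)$ be the graph of Lemma 2. There is an $r>0$ with the following property. For every $\sigma\in\{0,1\}^E$, there is a labelled set $P_\sigma$ of $N$ covariance matrices, including points labelled $w$ for $w\in W$ and $u^0,u^1$ for $u\in U$, such that*

$$\rho\big(w,u^{\sigma(uw)}\big)\le r\quad\forall uw\in E,\qquad\qquad\rho(u^0,u^1)\ge Rr\quad\forall u\in U.\tag{6}$$

*The matrices have order $N^{O(\log\log N)}$ and eigenvalues in $[N^{-144},N^{144}]$. The spread of $P_\sigma$ is $O(\log N)$.*

*Proof.* **Construction.** Fix $v\in U$. All neighbors of $v$ belong to $G_v$. Since $v$ lies on no cycle of $G_v$, each connected component of $G_v-v$ contains at most one of them. For a vertex $z\ne v$, define

$$\chi_v(z)=\begin{cases}\sigma(vw)&\text{if $z$ lies in the component of $G_v-v$ containing a neighbor $w$ of $v$,}\\0&\text{otherwise.}\end{cases}$$

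Extend this to the split vertices by $\chi_v(v^i)=i$, and $\chi_v(u^i)=\chi_v(u)$ for $u\ne v$. Put $D_{u^i}=D_u$. To each of the $3n$ labels $z$, associate

$$B_z=n^{-6}\sum_{v\in U}\chi_v(z)T_v,\qquad\Sigma_z=\Sigma(B_z,D_z).$$

**The two copies of a vertex are far apart.** We have $B_{u^1}-B_{u^0}=n^{-6}T_u$. By Lemma 4, the matrix $D_u^{-1}(B_{u^1}-B_{u^0})D_u$ has at least $m/16$ singular values equal to $n^2$. Using (4) and $\operatorname{arsinh}(s/2)\ge\ln s$, we get

$$\rho(\Sigma_{u^0},\Sigma_{u^1})\ge2\sqrt{m/16}\,\ln(n^2)=k\sqrt m\,\ln2.\tag{7}$$

**Edges are short.** Let $uw\in E$ and $z=u^{\sigma(uw)}$. We go from $\Sigma_z$ to $\Sigma_w$ through $\Sigma(B_z,D_w)$. By (3), (5) and $\|u-w\|^2\le16\eta k$,

$$\rho\big(\Sigma_z,\Sigma(B_z,D_w)\big)\le16\ln2\,\Big(\sum_{x\in\Omega}\langle x,u-w\rangle^2\Big)^{1/2}\le128\ln2\cdot k\sqrt{\eta m}\le89k\sqrt{\eta m}.\tag{8}$$

Next consider a vertex $v\in U$ with $\chi_v(z)\ne\chi_v(w)$. We have $v\ne u$, because $\chi_u(z)=\sigma(uw)=\chi_u(w)$. If both $u$ and $w$ belonged to $G_v$, they would be adjacent in $G_v-v$, and $\chi_v$ would agree on them. So one of them is at distance more than $k/4$ from $v$. It follows that

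$$\delta(v,w)>k/4-4\eta k,\qquad\langle v,w\rangle<k/2+8\eta k\le5k/8.$$

There are at most $n$ such vertices $v$, and Lemma 4 applies to each. Hence

$$\|D_w^{-1}(B_w-B_z)D_w\|\le n^{-6}\cdot n\cdot n^5=1.$$

By (4) and $\operatorname{arsinh}t\le t$,

$$\rho\big(\Sigma(B_z,D_w),\Sigma_w\big)\le\sqrt m.\tag{9}$$

**Separating the points.** Add $N-3n$ further labels, each with the matrix $I_{2m}$. Then append to the $j$-th matrix $N$ diagonal blocks of order $m$, the $j$-th equal to $4I_m$ and the others to $I_m$. Let $P_\sigma$ be the resulting set. By (2), this adds exactly $m\ln^24$ to the squared distance between any two distinct labels.

Put $r=90k\sqrt{\eta m}$. Since $k\sqrt\eta\ge12>1+\ln4$, inequalities (8) and (9) give the first part of (6). The second part follows from (7), because $Rr=\frac9{13}k\sqrt m$ and $\frac9{13}<\ln2$.

The order of the matrices is $(N+2)m=N^{O(\log\log N)}$. We have $\|B_z\|\le1$, and the diagonal entries of $D_z$ lie in $[n^{-72},n^{72}]$. So all eigenvalues lie in $[n^{-144}/4,\,4n^{144}]\subset[N^{-144},N^{144}]$. Two points differ only in blocks of total order at most $4m$. Their distance is thus between $\sqrt m\ln4$ and $O(\sqrt m\log N)$. ∎

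### 3.4 Counting low-dimensional embeddings

We use Warren's theorem [20] in the form given in [15, Theorem 6.2.1]. If $M\ge V\ge2$, then $M$ real polynomials of degree at most $t$ in $V$ variables take at most

$$(50tM/V)^V\tag{10}$$

sign patterns in $\{-,0,+\}^M$.

**Proposition 2.** *Let $C\ge1$, assume the hypotheses of Proposition 1 with $R=6C$, and put $\Delta=|E|/n$. For each $d\ge1$, at most $(100d\Delta)^{9nd^2}$ choices of $\sigma$ give a set $P_\sigma$ with a $C$-embedding into some $d$-dimensional normed space. The same bound holds for $C$-embeddings into $\mathcal N_d$.*

*Proof.* Note that $\Delta\ge e^{3/2}/4>1$. In each case we recover $\sigma$ from the signs of a fixed list of at most $9d^2|E|$ polynomials, of degree at most $2d$, in at most $9nd^2$ variables. After adding dummy polynomials and variables, (10) gives the claim.

Let $f$ be a $C$-embedding with scale $\gamma$, and put $\theta=C\gamma r$.

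**Normed spaces.** This is the argument of [14]. Identify the target with $\mathbb R^d$. For each $u$, choose a linear functional $\ell_u$ of norm one with

$$\ell_u\big(f(u^1)-f(u^0)\big)=\|f(u^1)-f(u^0)\|\ge6\theta.$$

For an edge $uw$ we have $\|f(w)-f(u^{\sigma(uw)})\|\le\theta$. So $\ell_u\big(2f(w)-f(u^0)-f(u^1)\big)$ is positive if $\sigma(uw)=1$ and negative otherwise. These are $|E|$ quadratic polynomials in the $4nd$ coordinates of the points and the functionals.

**Normal distributions.** For an edge $uw$, write $f(w)=\mathcal N(\mu,\Sigma)$ and $f(u^1)=\mathcal N(\mu',\Sigma')$, and let $\tau$ be their distance. If $\sigma(uw)=1$, then $\tau\le\theta$. Otherwise (6) and the triangle inequality give $\tau\ge\gamma(6C-1)r>4\theta$. Put

$$a=\rho(\Sigma,\Sigma'),\qquad b=\rho\big(\mathcal N(\mu,\Sigma),\mathcal N(\mu',\Sigma)\big).$$

By (1) and the triangle inequality,

$$a\le\tau,\qquad b\le\tau+a\le2\tau,\qquad\tau\le a+b.\tag{11}$$

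We test $a$ and $b$ separately.

*First test.* Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Sigma^{-1}\Sigma'$, and set

$$j_i=\min\big\{2d,\ \lfloor d\,|\ln\lambda_i|/\theta\rfloor\big\}.$$

The edge passes if $\sum_ij_i^2\le2d^2$. By (2), it passes whenever $a\le\theta$. Conversely, if it passes, then every $j_i<2d$, so $|\ln\lambda_i|\le(j_i+1)\theta/d$. This gives $\sqrt2\,a\le\sqrt2\,\theta+\theta/\sqrt d$, and hence $a\le2\theta$.

The outcome depends only on how many $\lambda_i$ lie above, at and below each of the $4d$ thresholds $y_j=e^{j\theta/d}$, where $1\le|j|\le2d$. These counts form the inertia of the symmetric matrix $\Sigma'-y_j\Sigma$. Its characteristic polynomial has only real roots. By Descartes' rule, the inertia is therefore determined by the signs of the $d$ nonleading coefficients. We treat the $y_j$ as additional variables, so that each coefficient is a polynomial of degree at most $2d$.

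*Second test.* By affine invariance, $b$ is a function of

$$q=(\mu-\mu')^\top\Sigma^{-1}(\mu-\mu').$$

This function is nondecreasing, because by (1) the map $\mathcal N(\mu,\Sigma)\mapsto\mathcal N(s\mu,\Sigma)$ is $1$-Lipschitz for $0\le s\le1$. Let $y_0$ be the largest value of $q$ among the edges with $\sigma(uw)=1$, or $-1$ if there is none. The edge passes if $q\le y_0$. By (11) and monotonicity, an edge that passes has $b\le2\theta$. The outcome is determined by the sign of

$$y_0\det\Sigma-(\mu-\mu')^\top\operatorname{adj}(\Sigma)(\mu-\mu').$$

With $y_0$ as a variable, this is a polynomial of degree $d+1\le2d$.

An edge with $\sigma(uw)=1$ passes both tests. An edge that passes both has $\tau\le4\theta$ by (11), and so has $\sigma(uw)=1$. Thus the signs determine $\sigma$. We have used $(4d^2+1)|E|$ polynomials in $nd(d+3)+4d+1\le9nd^2$ variables. The scale $\gamma$ enters only through the values of these variables. ∎

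**Theorem 1.** *There is a universal constant $c>0$ with the following property. For all $N\ge3$ and $C\ge1$, there is a set $P$ of $N$ covariance matrices such that every $C$-embedding of $P$ into $\mathcal N_d$, or into a $d$-dimensional normed space, satisfies*

$$d\ge c\,N^{c/C^2}.$$

*The matrices have order $N^{O(\log\log N)}$ and eigenvalues in $[N^{-144},N^{144}]$, and $P$ has spread $O(\log N)$.*

*Proof.* Let $k=\lfloor\log_2(N/3)\rfloor$ and $\eta=(780C)^{-2}$.

If $\eta k<12$, then $(\log N)/C^2$ is bounded by a universal constant, so $cN^{c/C^2}\le1$ for small $c$. In this case take the $N$ diagonal matrices of order $N$ with one diagonal entry equal to $4$ and the others equal to $1$.

Otherwise apply Proposition 2 to both kinds of target and to all dimensions up to $d$. The number of $\sigma$ for which $P_\sigma$ has one of these embeddings is at most

$$2d\,(100d\Delta)^{9nd^2}\le(100d\Delta)^{10nd^2}.$$

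There are $2^{n\Delta}$ choices of $\sigma$. For a small universal $c_0>0$, we have $10d^2\log_2(100d\Delta)<\Delta$ whenever $1\le d\le c_0\Delta^{1/3}$. So some $P_\sigma$ requires dimension greater than $c_0\Delta^{1/3}$. Finally,

$$\Delta\ge\tfrac14e^{\eta k/8}\ge\tfrac14(N/6)^{\eta/8},$$

which gives the stated bound. ∎

## 4 Covering balls and the optimal storage exponent

We now show that no family of point sets in Hadamard manifolds carries substantially more information than the family of Proposition 1.

We use three standard facts about a Hadamard manifold; see [3] for the comparison geometry.

- The map $\log_o=\exp_o^{-1}$ is $1$-Lipschitz.
- $\|\log_ox\|=\rho(o,x)$.
- For probability weights $\pi_x$ on a finite set, $\sum_x\pi_x\rho(\cdot,x)^2$ has a minimizer $o$, and $\sum_x\pi_x\log_ox=0$.

Transferring a Poincaré inequality through $\log_o$ is a known device; see Gromov [8].

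### 4.1 Covering the close pairs by balls

**Lemma 5.** *Let $P$ be a set of $N$ points in a Hadamard manifold, and let $\kappa>1$. Let $F$ be a nonempty set of pairs of points of $P$, each at distance at most $r$. Then some nonempty $S\subset P$ lies in a ball of radius $(\kappa+1)r$ and contains at least*

$$\frac{|S|\,|F|}{4N^{1+1/(\kappa^2-1)}}$$

*pairs of $F$.*

*Proof.* Put $p=1-\kappa^{-2}$, so that $1/p=1+1/(\kappa^2-1)$. Maximize the continuous function

$$H(f)=\sum_{xy\in F}\frac{f_xf_y}{f_x+f_y}\qquad(\text{with }0/0=0)$$

over the vectors $f\ge0$ with $\sum_xf_x^p=1$. The constant vector shows that the maximum $H^*$ is at least $|F|N^{-1/p}/2$. Fix a maximizer $f$. On the points and pairs in its support, define

$$\pi_x=f_x^p,\qquad\beta_{xy}=\frac1{H^*}\,\frac{f_xf_y}{f_x+f_y},\qquad\omega_{xy}=\frac{f_y}{f_x+f_y}.$$

Then $\pi$ is a probability on points, $\beta$ is a probability on unordered pairs, and $\omega_{xy}+\omega_{yx}=1$.

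Let $\xi\in\mathbb R^P$. Replace $f_x$ by $f_xe^{t\xi_x}$ and renormalize. Since $H$ is homogeneous of degree one, the function

$$\Psi(t)=\ln\sum_{xy}\frac{\beta_{xy}}{\omega_{xy}e^{-t\xi_x}+\omega_{yx}e^{-t\xi_y}}-\frac1p\ln\sum_x\pi_xe^{pt\xi_x}$$

is maximal at $t=0$. The equations $\Psi'(0)=0$, for all $\xi$, give

$$\sum_{y:\,xy\in F}\beta_{xy}\omega_{xy}=\pi_x.\tag{12}$$

The second derivative at $0$ of $(\omega_{xy}e^{-t\xi_x}+\omega_{yx}e^{-t\xi_y})^{-1}$ is

$$\omega_{xy}\xi_x^2+\omega_{yx}\xi_y^2-2\omega_{xy}\omega_{yx}(\xi_x-\xi_y)^2.$$

Suppose $\sum_x\pi_x\xi_x=0$. Then $\Psi''(0)\le0$, together with (12) and $\omega_{xy}\omega_{yx}\le\frac14$, gives

$$(1-p)\sum_x\pi_x\xi_x^2\le\frac12\sum_{xy}\beta_{xy}(\xi_x-\xi_y)^2.\tag{13}$$

Let $o$ be the barycenter of $\pi$. Apply (13) to each orthonormal coordinate of $\log_ox$ and sum. We obtain

$$\sum_x\pi_x\rho(o,x)^2\le\kappa^2r^2/2.$$

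So the ball of center $o$ and radius $\kappa r$ has $\pi$-mass at least $\frac12$. By (12), the pairs meeting this ball have $\beta$-mass at least $\frac12$. They all lie in the concentric ball $\mathcal B$ of radius $(\kappa+1)r$.

Let $S_t=\{x\in P\cap\mathcal B:f_x>t\}$, and let $e(S_t)$ be the number of pairs of $F$ in $S_t$. Since $\min(f_x,f_y)\ge f_xf_y/(f_x+f_y)$ and $f_x\le f_x^p$,

$$\int_0^\infty e(S_t)\,dt\ge\frac{H^*}2,\qquad\int_0^\infty|S_t|\,dt\le\sum_xf_x\le1.$$

Hence some nonempty $S_t$ has $e(S_t)\ge|S_t|H^*/2$. ∎

Repeated use of the lemma gives Algorithm 1. We use it only to prove existence, and claim no running time.

**Algorithm 1** Covering the pairs at distance at most $r$

```
1: F := all pairs of points of P at distance at most r
2: while F is not empty do
3:     choose S as in Lemma 5 and output it
4:     remove from F the pairs contained in S
5: end while
```

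**Proposition 3.** *The sets returned by Algorithm 1 lie in balls of radius $(\kappa+1)r$, cover every pair at distance at most $r$, and have total size $O(N^{1+1/(\kappa^2-1)}\log N)$.*

*Proof.* Only the size needs proof. An iteration that reduces $|F|$ from $a$ to $b$ outputs a set of size at most

$$4N^{1+1/(\kappa^2-1)}\,\frac{a-b}{a}\le4N^{1+1/(\kappa^2-1)}\sum_{j=b+1}^a\frac1j.$$

Sum over the iterations, starting from $|F|\le N^2$. ∎

For Euclidean sets, a trade-off of this form was obtained by hashing in [9].

### 4.2 The number of bits

**Definition 2.** *A $C$-approximate encoding of a class of labelled $N$-point metric spaces assigns to each space a string of $b$ bits. From this string alone, a fixed decoder produces numbers $\tilde\rho(p,q)$ such that $\gamma\rho\le\tilde\rho\le C\gamma\rho$ for some $\gamma>0$.*

**Theorem 2.** *There is a universal constant $c>0$ such that the following hold.*

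1. *Let $C\ge1$, and let $N$ be large enough in terms of $C$. Every $C$-approximate encoding of the sets of $N$ covariance matrices, of arbitrary order and spread at most $N$, has $b\ge N^{1+c/C^2}$.*
2. *Let $C\ge16$. The $N$-point subsets of Hadamard manifolds with spread at most $\Phi$ have a $C$-approximate encoding with*
$$b=O\big(N^{1+32/C^2}\log^2N\,\log(2\Phi)\big),$$
*whatever the dimension and the curvature.*

*Proof.* For the first part, take $R=6C$ in Proposition 1. By (6), every edge $uw$ satisfies

$$\tilde\rho\big(w,u^{\sigma(uw)}\big)\le C\gamma r<\gamma(6C-1)r\le\tilde\rho\big(w,u^{1-\sigma(uw)}\big).$$

So the string determines $\sigma$, and $b\ge|E|\ge\frac14(N/6)^{1+\eta/8}$ with $\eta=(780C)^{-2}$.

For the second part, let $r_0$ be the smallest nonzero distance and put $\kappa=C/4-1$. Then $\kappa^2-1\ge C^2/32$. Run Algorithm 1 with $r=2^jr_0$ for $j=0,\dots,\lceil\log_2\Phi\rceil$, and record all the sets as lists of labels. Proposition 3 gives the stated number of bits.

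For $p\ne q$, the decoder returns $2^j$, where $j$ is the first scale at which $p$ and $q$ share a set. The covering property gives $2^jr_0<2\rho(p,q)$. The radius bound gives $\rho(p,q)\le2(\kappa+1)2^jr_0$. The distortion is therefore at most $4(\kappa+1)=C$. ∎

## 5 Consequences for subfamilies of multivariate distributions

Theorem 1 separates the subfamilies considered in [17], each taken with its own Fisher metric.

- The family $\mathcal N(\mu,\sigma^2\mathrm I_d)$ is a rescaled hyperbolic space. Its $N$-point subsets reduce to dimension $O(\epsilon^{-2}\log N)$ with distortion $1+\epsilon$ [2].
- The family $\mathcal N(\mu_0,\Sigma)$ has no reduction to dimension $N^{o(1)}$ at any constant distortion. Polylogarithmic dimension forces distortion $\Omega\big(\sqrt{\log N/\log\log N}\big)$ in the worst case.
- Replacing covariance matrices by spherical or diagonal normal distributions does not help. Up to scale, these two families on $\mathbb R^d$ are totally geodesic in $\mathcal P_{d+2}$ and $\mathcal P_{2d}$ respectively, so Theorem 1 applies to them as targets.

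The minimum enclosing radius of two points is half their distance. Hence Theorem 1 also applies to any reduction that preserves, within a factor $C$, the enclosing radii of all possible clusters.

The failure does not require the order of the matrices to exceed their number. Fix $C$, let $N$ be large, and apply Theorem 1 to $\lfloor N^{c_1/\log\log N}\rfloor$ points, with $c_1>0$ a small universal constant. Then add arbitrary points. This gives $N$ matrices of order at most $N$ whose $C$-embeddings require dimension $N^{\Omega(1/(C^2\log\log N))}$, which is still superpolylogarithmic.

We have proved the order $1/C^2$ of the exponent optimal for storage only. We do not know whether every set of $N$ covariance matrices has a $C$-embedding into $\mathcal P_d$ with $d=N^{O(1/C^2)}\operatorname{polylog}N$.
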